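# Necessary and Sufficient Conditions for the Oracle Property of Approximated Information Criteria in Fixed-Dimensional Cox Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Su et al. (2016) proposed the minimum information criterion (MIC) method for sparse Cox regression. They showed that some local minimizer has the oracle property under the Andersen–Gill conditions. We determine when global minimizers have this property, for independent and identically distributed subjects, a fixed number of covariates, a penalty coefficient of order $o(n)$, and a sharpness parameter of order at least $n$. First, with suitably standardized covariates, a deterministic penalty coefficient $\lambda_n$ gives consistent selection in every identifiable Cox model if and only if $\lambda_n/\ln n\to\infty$. No moments are assumed. Thus no constant multiple of the BIC penalty works for all models, although any diverging coefficient works when the Fisher information is finite. Second, given consistent selection and finite information in the true submodel, the nonzero estimates have the oracle normal limit if and only if an explicit Lindeberg-type condition holds. This condition follows from the Andersen–Gill conditions. For time-independent covariates it holds when the variances are finite or only one covariate is active, but it can fail under any given moment of order below two.

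**KEY WORDS:** BIC; Cox proportional hazards model; Heavy tails; Lindeberg condition; Oracle property; Variable selection.

## 1. Introduction

Suppose that $n$ independent and identically distributed (i.i.d.) subjects are followed until failure or censoring. Subject $i$ has failure time $T_i'$, censoring time $C_i'$, and covariates $z_i(t)\in\mathbb R^p$. Write $T_i=\min(T_i',C_i')$, $\delta_i=1\{T_i'\le C_i'\}$, and $Y_i(t)=1\{T_i\ge t\}$. In the Cox (1972) model the hazard is $h_0(t)\exp\{\beta_0^\top z_i(t)\}$.

Put $r_i(t)=Y_i(t)\exp\{\beta_0^\top z_i(t)\}$. Formally, we assume that $Y_i$ and $z_i$ are predictable with respect to the subject's own history and that
$$M_i(t)=\delta_i1\{T_i\le t\}-\int_0^t r_i(s)h_0(s)\,ds$$
is a martingale. This covers the usual setting where $T_i'$ and $C_i'$ are independent given $z_i$. The time axis is $[0,\infty)$, and $p$ is fixed. The partial log-likelihood is
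$$l(\beta)=\sum_{i=1}^n\delta_i\Big[\beta^\top z_i(T_i)-\ln\sum_{k=1}^nY_k(T_i)\exp\{\beta^\top z_k(T_i)\}\Big].$$

Best subset selection with BIC adds $\ln n_0$ to $-2l(\beta)$ for each nonzero coefficient, where $n_0=\sum_i\delta_i$ (Volinsky and Raftery, 2000). The MIC method of Su et al. (2016) replaces the count of nonzero coefficients by a continuous approximation. Their Theorem 1 provides a $\sqrt n$-consistent local minimizer with the oracle property: its zero pattern is correct with probability tending to one, and its nonzero part has the normal limit associated with the true submodel. The conditions are those of Andersen and Gill (1982). They entail a finite horizon, a nonvanishing risk set, and exponential moments of the covariates near $\beta_0$.

Two lines of earlier work bear on this theorem. The first concerns sparse estimation. Fan and Li (2002) and Zhang and Lu (2007) obtained oracle properties for other penalties, and Su et al. (2018) treated MIC in generalized linear models. Bradic, Fan, and Jiang (2011), Luo, Xu, and Chen (2015), and Nishiyama (2026) allow the dimension to grow, under regularity conditions on the covariates. The second line weakens the conditions for the unpenalized estimator. Closest to the present work are Arjas and Haara (1988) and Hjort and Pollard (1993, Section 6), the latter using convexity and a Lindeberg-type condition. These results give sufficient conditions. To our knowledge, they leave open both which penalties select consistently without regularity conditions and which condition is necessary for the normal limit.

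We answer both questions for global minimizers. Section 2 states the main results, Section 3 treats inference, and Section 4 gives examples. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Global Minimizers of the Approximated Information Criterion

### 2.1. The Criterion

MIC writes $\beta_j=\gamma_j\tanh(a\gamma_j^2)$ and charges $\tanh(a\gamma_j^2)$ for coordinate $j$. This charge equals $\rho(\sqrt a|\beta_j|)$, where $\rho(g\tanh g^2)=\tanh g^2$ for $g\ge0$. We study
$$Q_n(\beta)=-2l(\beta)+\lambda_n\sum_{j=1}^p\rho(\sqrt{a_j}\,|\beta_j|).$$
Here $\lambda_n\ge0$ and $a_j\in(0,\infty]$ may depend on $n$ and on the data. With $\rho(\infty)=1$ and $\infty\cdot0=0$, the choice $a_j=\infty$ gives best subset selection. Su et al. (2016) use $\lambda_n=\ln n_0$ and $a_j=n_0$.

Since $g\tanh g^2\le\min(g,g^3)$ and $\tanh g^2\ge\frac12\min(1,g^2)$, we have
$$\rho(s)\ge\tfrac12\min(1,s^{2/3}),\qquad 1-\rho(s)\le2e^{-2s^2}.\tag{1}$$

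### 2.2. Conditions

Partition $\beta_0$ into its $q$ nonzero components $\beta_{0(1)}$, listed first, and $\beta_{0(2)}=0$. Other vectors are partitioned likewise. Define the information by
$$u^\top\mathbf Iu=E\big[\delta\operatorname{var}\{u^\top z(T)\mid T,\delta=1\}\big]\in[0,\infty].$$
Given $T=t$ and $\delta=1$, the law of $z(T)$ is that of $z(t)$ weighted by $r(t)/Er(t)$. Hence $\mathbf I$ is the usual Fisher information whenever it is finite. Let $\mathbf I_{11}$ be the corresponding quantity for $z_{(1)}$.

Let $\Delta_j^2=\min_c\sum_i\max_t\{z_{ij}(t)-c\}^2$. The maximum is over the observed failure times at which subject $i$ is at risk, and is zero if there are none. We use three conditions.

- **(C1)** (Identifiability) $u^\top\mathbf Iu>0$ for every $u\ne0$, with $\infty$ allowed.
- **(C2)** (Tuning) $\lambda_n=o_p(n)$, and $n/a_j=O_p(1)$ for every $j$.
- **(C3)** (Standardization) $\Delta_j^2/a_j=O_p(1)$ for every $j$.

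If (C1) fails, $l$ is constant in some direction. Best subset selection always satisfies (C3). So does MIC with $a=n_0$ applied to time-independent covariates divided by their sample standard deviations $\hat\sigma_j$. On the original scale that procedure has $a_j=n_0\hat\sigma_j^2$, which under (C1) meets the requirements on $a_j$ in (C2) and (C3) for every covariate distribution.

When $\mathbf I_{11}$ is finite, let $\mu(t)=E\{z_{(1)}(T)\mid T=t,\delta=1\}$ and $x_k(t)=z_{k(1)}(t)-\mu(t)$. Our last condition is the following.

- **(L)** For every $u\in\mathbb R^q$,
$$L_n(u)=\int_0^\infty\min\Big\{\sum_kr_k,\ \sum_kr_ke^{u^\top x_k/\sqrt n}\,1(u^\top x_k>\sqrt n)\Big\}h_0\,dt\ \to_p\ 0.$$

Finite information controls outlying subjects when they are weighted by their true hazards. Condition (L) asks that they remain negligible after the coefficient moves by $u/\sqrt n$.

### 2.3. Asymptotic Results

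Throughout, $\tilde\beta$ is any measurable choice of a global minimizer of $Q_n$.

**THEOREM 1.** *Assume (C1) and (C2). A global minimizer exists with probability tending to one, and the following hold.*

*(i) (Consistency) $\|\tilde\beta-\beta_0\|=O_p\{(\ln n/n)^{1/2}\}$. If $\mathbf I$ is finite, then $\|\tilde\beta-\beta_0\|=O_p(n^{-1/2})$.*

*(ii) (Sparsity) $P(\tilde\beta_{(2)}=0)\to1$ in each of these cases:*

- *(a) $\lambda_n/\ln n\to_p\infty$ and (C3) holds;*
- *(b) $\lambda_n\to_p\infty$, $\mathbf I$ is finite, and either (C3) or (L) holds.*

*(iii) (Asymptotic Normality) Suppose that $q\ge1$, $\mathbf I_{11}$ is finite, and $P(\tilde\beta_{(2)}=0)\to1$. Then*
$$\sqrt n(\tilde\beta_{(1)}-\beta_{0(1)})\to_dN(0,\mathbf I_{11}^{-1})\quad\text{if and only if (L) holds.}$$

Thus, with the original tuning and finite nonsingular $\mathbf I$, the oracle property is equivalent to (L). In case (a), the same equivalence requires only that $\mathbf I_{11}$ be finite. The inactive covariates are then unrestricted apart from identifiability.

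The growth rate in case (a) cannot be lowered.

**THEOREM 2.** *Let $c>0$ and let $\mathcal N$ be an infinite set of sample sizes. There is a Cox model satisfying (C1), with time-independent covariates, conditionally independent censoring, and one zero coefficient, such that*
$$\limsup_{n\to\infty}P(\tilde\beta_{(2)}\ne0)>0$$
*whenever (C2) holds and $\lambda_n\le c\ln n$ for $n\in\mathcal N$. Its dimension depends only on $c$.*

Consequently, under (C2) and (C3), a deterministic sequence $\lambda_n$ selects consistently in all identifiable models of all fixed dimensions exactly when $\lambda_n/\ln n\to\infty$. This applies to best subset selection as well as to MIC. One valid choice is $\lambda_n=\ln n\,\ln\ln n$.

Condition (L) can be checked as follows.

**PROPOSITION 1.** *Assume (C1). Each of (a)–(c) implies that $\mathbf I_{11}$ is finite and that (L) holds.*

*(a) The mean $\mu$ exists and $E[\delta\exp\{c\|x(T)\|\}]<\infty$ for some $c>0$. The Andersen–Gill conditions imply this.*

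*(b) $\sup_tY(t)\|z_{(1)}(t)\|$ is bounded by a square-integrable random variable.*

*(c) $q=1$ and the active covariate is time-independent, with any distribution.*

*(d) Suppose instead that the covariates are time-independent, censoring is conditionally independent, $C'\le1$, and $P(C'=1\mid z)\ge c>0$. Suppose also that $\int_0^1h_0<\infty$ and $E\{e^{\beta_0^\top z}(1+\|z_{(1)}\|^2)\}<\infty$. Then $\mathbf I_{11}$ is finite, and (L) holds if and only if, for every $u\in\mathbb R^q$,*
$$nE\big[\min\{1,e^{\beta_0^\top z+u^\top z_{(1)}/\sqrt n}\}\,1(u^\top z_{(1)}>\sqrt n)\big]\to0.\tag{2}$$

By part (a), Theorem 1 contains the oracle theorem of Su et al. (2016) for sharpness parameters of exact order $n$, including their choice $n_0$.

## 3. Inference on the Nonzero Coefficients

The estimator can be described even when (L) fails. Let $\Omega=\sum_kr_k$ and $\|u\|_*^2=u^\top\mathbf I_{11}u$. Put
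$$\phi_i=\int x_i\,dM_i,\qquad U_n=n^{-1/2}\sum_i\phi_i,\qquad\xi_n=\mathbf I_{11}^{-1}U_n.$$
The $\phi_i$ are i.i.d. with mean zero and covariance $\mathbf I_{11}$, so $\xi_n\to_dN(0,\mathbf I_{11}^{-1})$. Define
$$b_k(t;u)=r_k(e^{u^\top x_k/\sqrt n}-1)^+1(\|x_k\|>\sqrt n),\qquad R_n(u)=\sum_i\delta_i\ln\Big\{1+\frac{\sum_kb_k(T_i;u)}{\Omega(T_i)}\Big\}.$$
The expression in braces equals $\sum_k(r_k/\Omega)\exp\{(u^\top x_k/\sqrt n)^+1(\|x_k\|>\sqrt n)\}$. Hence $R_n$ is convex and nonnegative, with $R_n(0)=0$. Let
$$\hat u_n=\arg\min_u\big\{\tfrac12\|u-\xi_n\|_*^2+R_n(u)\big\},$$
which is a proximal point in the sense of Moreau (1965).

**THEOREM 3.** *Under the assumptions of Theorem 1(iii), the following hold.*

*(i) $\sqrt n(\tilde\beta_{(1)}-\beta_{0(1)})=\hat u_n+o_p(1)$, and $\|\hat u_n\|_*\le\|\xi_n\|_*$.*

*(ii) $2\{l(\tilde\beta)-l(\beta_0)\}\le\|\xi_n\|_*^2+o_p(1)$. The left side converges in distribution to $\chi^2_q$ if and only if (L) holds.*

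*(iii) Under (L), the leading $q\times q$ block of $-n^{-1}\nabla^2l(\tilde\beta)$ converges in probability to $\mathbf I_{11}$.*

The usual standard errors are therefore valid under (L). The joint likelihood ratio region in the selected model has at least its nominal asymptotic coverage even without (L). These statements hold at each fixed $\beta_0$, and they do not remove the nonuniformity described by Leeb and Pötscher (2005).

## 4. Examples

### 4.1. Finite Information With a Nonnormal Limit

Let $P(W>w)=w^{-\alpha}$ for $w\ge1$, where $0<\alpha<2$. Take $z=(-W-3\ln W,\,W)^\top$, $\beta_0=(1,1)^\top$, $h_0=1$, and $C'=1$, and assume (C2). The covariates have all moments of order below $\alpha$. The relative risk is $W^{-3}$, so $\mu$ is bounded and $\mathbf I$ is finite and positive definite. Also $u^\top z=(u_2-u_1)W-3u_1\ln W$.

Fix a bounded set of $u$. On its part with $u_2\le u_1$, we have $b_k\le2W_k^{-2}1(W_k>c\sqrt n)$ for some $c>0$ and all large $n$. By the compensation formula (3) below, the supremum of $R_n$ on this part has mean $O\{P(W>c\sqrt n)\}\to0$.

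The largest $W_k$ is of exact order $n^{1/\alpha}$ in probability, and its subject is censored with probability tending to one. That subject alone forces $R_n\to_p\infty$ uniformly on the part with $u_2-u_1\ge\epsilon$, for each $\epsilon>0$.

Both $\hat u_n$ and $R_n(\hat u_n)$ are $O_p(1)$, by (11) below. Therefore $\hat u_n$ is within $o_p(1)$ of the $\|\cdot\|_*$-projection of $\xi_n$ onto $\{u_2\le u_1\}$, and
$$\sqrt n(\tilde\beta_2-\tilde\beta_1)\to_d\min(Z,0)$$
for a nondegenerate centered normal $Z$. Such limits are familiar for boundary parameters (Chernoff, 1954), but here the parameter space has no boundary.

### 4.2. Overselection With Probability Tending to One

Let $p=1$, $\beta_0=0$, and $h_0=1$, with no censoring. Take $z_i(t)=e^{A_it}$, where $A_i=e^{1/X_i}$ and $X_i$ is uniform on $(0,1)$. Let $*$ index the largest $A_i$.

With probability tending to one, $A_*\ge n^5A_i$ for $i\ne*$, all $T_i\le n$, and $T_*$ exceeds both zero and every earlier failure time by at least $n^{-2}$. Every other covariate value entering $l$ is then at most $e^{-n}z_*(T_*)$. At $\beta=2\ln n/z_*(T_*)$,
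$$l(\beta)-l(0)=\ln\sum_kY_k(T_*)+o_p(1)=\ln n+O_p(1).$$
Since $\rho\le1$, any $\lambda_n\le\ln n$ gives $P\{Q_n(\beta)<Q_n(0)\}\to1$.

## 5. Discussion

The two halves of the oracle property have different requirements. Selection needs no moment conditions once the covariates are standardized and the penalty grows faster than that of BIC. Given consistent selection and finite $\mathbf I_{11}$, normality depends only on (L). The proof of this second equivalence also applies to the unpenalized estimator, by setting $\lambda_n=0$ and placing every coordinate in the first block.

Our results are for fixed $p$, and they do not guarantee that a given algorithm finds a global minimizer. We do not determine the smallest constant multiple of $\ln n$ that suffices in a given dimension. Nor do we give a limit law when $\mathbf I_{11}$ is infinite.

## 6. Supplementary Materials: Proofs

### 6.1. Notation and Martingale Facts

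Write $\langle g\rangle=\sum_i\delta_ig(T_i)$. Let $\pi_k^\beta(t)$ be the probability weights proportional to $Y_ke^{\beta^\top z_k}$, and let $\pi_k=\pi_k^{\beta_0}=r_k/\Omega$, with $0/0=0$. Failure times are almost surely distinct. For nonnegative predictable $g_k$, compensation gives
$$E\Big\langle\sum_k\pi_kg_k\Big\rangle=\sum_kE\int g_kr_kh_0\,dt=\sum_kE\{\delta_kg_k(T_k)\}.\tag{3}$$
In particular, $\int Er(t)h_0(t)\,dt\le1$.

If $w_k\ge0$ are predictable and $\sum_kw_k\le1$, then
$$E\prod_{i:\delta_i=1}\frac{w_i(T_i)}{\pi_i(T_i)}\le1.\tag{4}$$
Indeed, the running product $Z$ has drift $Z_-\sum_{k:r_k>0}(w_k-\pi_k)\Omega h_0\le0$, so it is a nonnegative local supermartingale.

For predictable $0\le g\le1$, put $X=\langle g\rangle$ and $\tilde X=\int g\Omega h_0\,dt$. Lenglart's inequalities (Jacod and Shiryaev, 2003, Lemma I.3.30) give, for $\epsilon,\eta>0$,
$$P(X\ge\epsilon)\le\frac\eta\epsilon+P(\tilde X\ge\eta),\qquad P(\tilde X\ge\epsilon)\le\frac{\eta+E\min(1,X)}\epsilon+P(X\ge\eta).\tag{5}$$
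Thus $X\to_p0$ if and only if $\tilde X\to_p0$.

### 6.2. Two Bounds Without Moment Conditions

Let $G_n=\sup_\beta l(\beta)-l(\beta_0)$. Design-free bounds of order $p\ln n$ are known for logistic regression (e.g., Qian, Rakhlin, and Zhivotovskiy, 2024). To handle risk sets and time-dependent covariates, we adapt sample compression (Floyd and Warmuth, 1995) and the counting of support constraints (Calafiore and Campi, 2005).

**LEMMA 1.** *$P(G_n\le12p\ln n)\to1$, uniformly over all models of dimension $p$ in Section 1.*

*Proof.* Let $l_{-D}$ be the partial log-likelihood after deleting the subjects in $D$. Then $l\le l_{-D}$ everywhere. Taking $w_k=1/n$ in (4) shows that $-l(\beta_0)\le(n+1)\ln n\le n^2$ with probability at least $1-1/n$.

For $|D|=d\ge1$, take $w_k=1/(nd)$ on $D$ and $w_k=(1-1/n)r_k/\sum_{i\notin D}r_i$ off $D$. Then (4) gives $E\exp\{l_{-D}(\beta_0)-l(\beta_0)\}\le e(nd)^d$. By Markov's inequality and a union bound, with probability tending to one,
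$$l_{-D}(\beta_0)-l(\beta_0)\le3|D|\ln n\quad\text{for all }|D|\le2p.\tag{6}$$

Work on these events, and take any $\beta$ with $l(\beta)\ge l(\beta_0)$. For $\delta_i=1$, $T_k\ge T_i$, and $k\ne i$, put $d_{ik}=z_k(T_i)-z_i(T_i)$. Then
$$l(\beta)=-\sum_i\delta_i\ln\Big(1+\sum_ke^{\beta^\top d_{ik}}\Big),\qquad\beta^\top d_{ik}\le-l(\beta)\le n^2.$$
Let $c_{ik}$ be the smallest point of the grid $n^{-1}\mathbb Z\cap[-n,n^2]$ that is at least $\beta^\top d_{ik}$. The polyhedron $\{b:b^\top d_{ik}\le c_{ik}\text{ for all }i,k\}$ contains $\beta$. Since $e^{c_{ik}}\le e^{1/n}e^{\beta^\top d_{ik}}+e^{-n}$, each of its points satisfies $l(b)\ge l(\beta)-2$.

Let $b^*$ be its point of minimum norm. The vector $-b^*$ is a nonnegative combination of the active normals. By Carathéodory's theorem, at most $p$ of them are needed. Hence $b^*$ is also the minimum-norm point for those constraints alone. It is therefore determined by a list of at most $p$ triples $(i,k,c)$, together with the data on the set $D$ of subjects named in the list.

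There are at most $(3n^5)^p$ lists. For a fixed list, let $b$ be the point it determines, or $0$ if that point is undefined. This $b$ is independent of the subjects outside $D$. Applying (4) to those subjects gives $E\exp\{l_{-D}(b)-l_{-D}(\beta_0)\}\le1$.

Thus, outside an event of probability at most $e^2(3/n)^p$, every list satisfies $l_{-D}(b)-l_{-D}(\beta_0)\le6p\ln n-2$. Combining this with (6),
$$l(\beta)\le l_{-D}(b^*)+2\le l(\beta_0)+12p\ln n.$$
None of the probability bounds depends on the model. ∎

Let $H(\beta)=\big\langle\sum_k\{(\pi_k^\beta)^{1/2}-\pi_k^{1/2}\}^2\big\rangle$. Since $1-s\le-\ln s$,
$$H(\beta)\le-2\Big\langle\ln\sum_k(\pi_k^\beta\pi_k)^{1/2}\Big\rangle=2l\Big(\frac{\beta+\beta_0}2\Big)-l(\beta)-l(\beta_0)\le2G_n-\{l(\beta)-l(\beta_0)\}.\tag{7}$$

**LEMMA 2.** *Under (C1), there is $c>0$ such that, with probability tending to one,*
$$l(\beta)-l(\beta_0)\le\begin{cases}2G_n-cn\|\beta-\beta_0\|^2,&\|\beta-\beta_0\|\le1,\\-cn\|\beta-\beta_0\|/2,&\|\beta-\beta_0\|\ge1.\end{cases}$$

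*Proof.* Define matrices $V_M(t)$ and $J_M$ by
$$u^\top V_Mu=\min_s\sum_k\pi_k1(\|z_k\|\le M)(u^\top z_k-s)^2,$$
$$u^\top J_Mu=\int\min_sE\{r\,1(\|z\|\le M)(u^\top z-s)^2\}h_0\,dt.$$
The null spaces of $J_M$ decrease with $M$, and by (C1) their intersection is trivial. Fix $M$ with $J_M$ positive definite.

Since $\|V_M\|\le M^2$, the matrix $\langle V_M\rangle/n$ differs from $\int(\Omega/n)V_Mh_0\,dt$ by a martingale term with variance $O(1/n)$. For $h_0\,dt$-almost every $t$, the matrix $(\Omega/n)V_M$ converges almost surely to its population version. It is bounded by $M^2\Omega/n$, which is uniformly integrable with mean $M^2Er(t)$. Dominated convergence gives $\langle V_M\rangle/n\to_pJ_M$.

Let $u=\beta-\beta_0$ with $\|u\|\le1$. Put $y_k=u^\top z_k$ and $s=(\sum_k\pi_ke^{y_k})^{-1/2}$. Each summand of $H(\beta)$ equals $\sum_k\pi_ke^{y_k}(s-e^{-y_k/2})^2$. Keep only the terms with $\|z_k\|\le M$ and minimize over $s$. The slope of $e^{-y/2}$ on $[-M,M]$ is at least $e^{-M/2}/2$ in absolute value, so the result is at least $\frac14e^{-2M}u^\top V_Mu$.

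Now (7) gives the first bound. The second follows from the first on the unit sphere, Lemma 1, and concavity. ∎

### 6.3. Expansion Under Finite Information

In this subsection and the next, we assume (C1) and finite $\mathbf I_{11}$, and work in the true submodel. Put $f_n(u)=l\{\beta_0+(u,0)/\sqrt n\}-l(\beta_0)$.

**LEMMA 3.** *Uniformly on bounded sets of $u$,*
$$f_n(u)=u^\top U_n-\tfrac12\|u\|_*^2-\{1+o_p(1)\}R_n(u)+o_p(1).$$

*Proof.* Write $x^{\otimes2}=xx^\top$, and put
$$\bar x=\sum_k\pi_kx_k,\qquad V=\sum_k\pi_kx_k^{\otimes2},\qquad\varepsilon=\sum_k\pi_k\frac{\|x_k\|^2}n\min\Big(1,\frac{\|x_k\|}{\sqrt n}\Big).$$
We first show that
$$\frac{E\langle\|\bar x\|^2\rangle}n\to0,\qquad\frac{\langle V\rangle}n\to_p\mathbf I_{11},\qquad\max_i\frac{\delta_i\|V(T_i)\|}n\to_p0,\qquad E\langle\varepsilon\rangle\to0.\tag{8}$$

The first quantity is $\int E(\|\bar x\|^2\Omega/n)h_0\,dt$. For $h_0\,dt$-almost every $t$, we have $E(rx)=0$, so $\|\bar x\|^2\Omega/n\to0$ almost surely. This variable is bounded by the uniformly integrable average $n^{-1}\sum_kr_k\|x_k\|^2$. Since $\int E(r\|x\|^2)h_0\,dt=\operatorname{tr}\mathbf I_{11}$, dominated convergence applies.

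Next let $v(t)=E(rx^{\otimes2})/Er$. The $L^1$ law of large numbers and dominated convergence give
$$E\langle\|V-v\|\rangle/n=\int E\Big\|n^{-1}\sum_kr_k(x_k^{\otimes2}-v)\Big\|h_0\,dt\to0.$$
The matrices $\delta_iv(T_i)$ are i.i.d. and integrable with mean $\mathbf I_{11}$, which yields the two middle claims. The last claim follows from (3) and $E\delta\|x(T)\|^2<\infty$.

The normalized score at $\beta_0$ is $U_n-n^{-1/2}\sum_i\int\bar x\,dM_i$. Its second term has second moment $E\langle\|\bar x\|^2\rangle/n\to0$. With $y_k=u^\top x_k/\sqrt n$ and $\bar y=u^\top\bar x/\sqrt n$, we obtain
$$f_n(u)=u^\top U_n-\langle\psi(u)\rangle+o_p(1),\qquad\psi(u)=\ln\sum_k\pi_ke^{y_k}-\bar y\ge0.$$

Let $B=\sum_kb_k/\Omega$. For $\|u\|\le M$,
$$\sum_k\pi_ke^{y_k}=1+A+B,\qquad A=\bar y+\frac{u^\top Vu}{2n}+O(\varepsilon),\tag{9}$$
with a constant depending only on $M$. For terms with $\|x_k\|\le\sqrt n$, this is Taylor's formula. For the other terms, $e^{y_k}-(e^{y_k}-1)^+\in(0,1]$, so the remainder is at most $1+|y_k|+y_k^2/2=O(\|x_k\|^2/n)$.

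By (8), $\langle A^2\rangle=o_p(1)$ uniformly in $\|u\|\le M$. In particular, $A$ is uniformly small at the failure times. Now
$$\psi(u)=\{\ln(1+A)-\bar y\}+\ln\{1+B/(1+A)\}.$$
The first term sums to $\frac12\|u\|_*^2+o_p(1)$. For $c>0$, the number $\ln(1+cB)$ lies between $\ln(1+B)$ and $c\ln(1+B)$. Hence the second term sums to $\{1+o_p(1)\}R_n(u)$. ∎

Since $R_n\ge0$, the usual convexity argument (Hjort and Pollard, 1993) applies. With probability arbitrarily near one for large $n$, we have $f_n\le-1$ on a sufficiently large sphere, and therefore outside it. Thus $\sup f_n=O_p(1)$, and any $u_n$ with $f_n(u_n)\ge-o_p(1)$ is $O_p(1)$.

The proof did not use that the coefficients are nonzero. When $\mathbf I$ is finite, it therefore applies to the full covariate vector and gives
$$G_n=O_p(1),\qquad\nabla l(\beta_0)=O_p(\sqrt n),\qquad\langle\operatorname{tr}V_{\rm full}\rangle=O_p(n),\tag{10}$$
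where $V_{\rm full}$ is the analogue of $V$.

### 6.4. The Role of Condition (L)

The vector $\mathbf I_{11}(\xi_n-\hat u_n)$ is a subgradient of $R_n$ at $\hat u_n$. Since $R_n(0)=0$, we get $R_n(\hat u_n)\le\hat u_n^\top\mathbf I_{11}(\xi_n-\hat u_n)$. Therefore
$$\|\hat u_n\|_*^2+\|\xi_n-\hat u_n\|_*^2+2R_n(\hat u_n)\le\|\xi_n\|_*^2.\tag{11}$$

**LEMMA 4.** *The following are equivalent:*

- *(a) condition (L);*
- *(b) $R_n\to_p0$ uniformly on bounded sets;*
- *(c) $\hat u_n-\xi_n\to_p0$ and $R_n(\hat u_n)\to_p0$.*

*Proof.* **(a) ⇔ (b).** Considering $\|x_k\|>\sqrt n$ and $\|x_k\|\le\sqrt n$ separately gives
$$|b_k-r_ke^{y_k}1(y_k>1)|\le e^{1+\|u\|}r_k1\{\|x_k\|>\sqrt n/(1+\|u\|)\}.$$
By (3) and finite information, the right side, summed over $k$ and integrated against $h_0$, has mean tending to zero. Thus
$$L_n(u)=\int\min(1,B)\,\Omega h_0\,dt+o_p(1).\tag{12}$$
Also, $R_n(u)\to_p0$ if and only if $\langle\min(1,B)\rangle\to_p0$. By (5), condition (L) is equivalent to pointwise convergence of $R_n$ to zero. This convergence is uniform on bounded sets, because a convex function attains its maximum over a cube at a vertex.

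**(b) ⇒ (c).** By definition, $\frac12\|\hat u_n-\xi_n\|_*^2+R_n(\hat u_n)\le R_n(\xi_n)$, which tends to zero.

**(c) ⇒ (a).** Statement (c) controls $R_n$ at only one random point. We move that point by contiguous perturbations of the sample, in the sense of Le Cam, and then use convexity.

Take a pool of $2n$ i.i.d. subjects $O_1,\dots,O_n,O_1',\dots,O_n'$, with total risk $\Omega_*$. Keep the scaling $\sqrt n$ in $b_k$. For subsets $\mathcal A,\mathcal A'$ of the pool, define
$$R[\mathcal A,\mathcal A'](u)=\sum_{i\in\mathcal A}\delta_i\ln\Big\{1+\frac{\sum_{k\in\mathcal A'}b_k(T_i;u)}{\Omega_*(T_i)}\Big\}.$$
This is convex in $u$, for the same reason as $R_n$. Let $\mathcal A_0$ consist of the $O_i$ with $i\le n/2$, and write $\underline R=R[\mathcal A_0,\mathcal A_0]$.

Fix $v\in\mathbb R^q$. There is a bounded function $g\ge0$ of one subject with $E(g\phi)=2\mathbf I_{11}v$. To construct it, choose $M$ so that $\bar\phi=\phi1(\|\phi\|\le M)$ makes $\Sigma=E\phi\bar\phi^\top$ invertible. Then add a large constant to $2\bar\phi^\top\Sigma^{-1}\mathbf I_{11}v$.

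Independently for each $i>n/2$, replace $O_i$ by $O_i'$ with conditional probability $g(O_i')/\sqrt n$. Mark statistics of the resulting sample by a superscript $v$. Its likelihood ratio with respect to the original law is
$$\prod_{i>n/2}\{1+(g_i-Eg)/\sqrt n\},$$
whose second moment is at most $e^{\operatorname{var}g}$. By the Cauchy–Schwarz inequality, (c) also holds for this sample.

The difference $\xi_n^v-\xi_n$ has mean tending to $v$ and variance $O(n^{-1/2})$. Moreover $\underline R\le R_n^v$, because the new sample contains $\mathcal A_0$ and is contained in the pool. Hence
$$\hat u_n^v=\xi_n+v+o_p(1),\qquad\underline R(\hat u_n^v)\to_p0.$$

Apply this to the $2q$ vectors $v=\pm K\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. With probability tending to one, the convex hull of the points $\hat u_n^v$ contains the $\ell_1$ ball of radius $K/2$ about $\xi_n$. For fixed $u$ and $\epsilon>0$, convexity gives
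$$\limsup_nP\{\underline R(u)>\epsilon\}\le\limsup_nP(\|u-\xi_n\|_1>K/2).$$
The left side does not depend on $K$. Letting $K\to\infty$ shows that $\underline R(u)\to_p0$.

Finally, split the pool into ten blocks of size at most $\lceil n/5\rceil$. For large $n$, any two blocks together contain at most $|\mathcal A_0|$ subjects. Exchangeability and monotonicity give $R[\mathcal A,\mathcal A'](u)\to_p0$ for each pair of blocks, equal or not. Since $\ln(1+s)$ is subadditive, $R[\text{pool},\text{pool}](u)\to_p0$. Applying (5) in the pool gives
$$\int\min\Big\{\Omega_*,\sum_{k\in\text{pool}}b_k\Big\}h_0\,dt\to_p0.$$
This integral dominates the one in (12), so (L) holds. ∎

We record one consequence. Let $\pi_k^u$ be the weights at $\beta_0+(u,0)/\sqrt n$, and put
$$\chi(u)=\sum_k(\pi_k^u-\pi_k)^2/\pi_k=e^{\psi(2u)-2\psi(u)}-1.$$
Since $\psi\ge0$, Lemmas 3 and 4 show that, under (L) and uniformly on bounded sets,
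$$\langle\chi(u)\rangle\le e^{\langle\psi(2u)\rangle}-1=O_p(1).\tag{13}$$

### 6.5. Proof of Theorem 1(i) and (ii)

The function $Q_n$ is lower semicontinuous. By Lemma 2, it is coercive with probability tending to one, so a minimizer exists. Comparison with $\beta_0$ gives $l(\tilde\beta)-l(\beta_0)\ge-q\lambda_n/2$. Lemmas 1 and 2 and (C2) then give $\tilde\beta\to_p\beta_0$.

Write $\tilde\rho_j=\rho(\sqrt{a_j}|\tilde\beta_j|)$. By (1) and (C2),
$$\lambda_n\sum_{j\le q}(1-\tilde\rho_j)=o_p(1).\tag{14}$$
Repeating the comparison with $\beta_0$ yields
$$0\le\lambda_n\sum_{j>q}\tilde\rho_j\le2\{l(\tilde\beta)-l(\beta_0)\}+o_p(1).\tag{15}$$
Lemma 2 now gives $n\|\tilde\beta-\beta_0\|^2=O_p(1+G_n)$. Part (i) follows from Lemma 1 and (10).

For part (ii), let $\nu_n=\ln n$ in case (a) and $\nu_n=1$ in case (b). Then $G_n=O_p(\nu_n)$ and $\lambda_n/\nu_n\to_p\infty$. Put $\epsilon=\max_{j>q}\sqrt{a_j}|\tilde\beta_j|$. By (15) and (1), $\epsilon\to_p0$.

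On the event $0<\epsilon\le1$, let $\beta^\circ=(\tilde\beta_{(1)},0)$ and $h=(\tilde\beta-\beta^\circ)/\epsilon$, so that $|h_j|\le a_j^{-1/2}$. Minimality and (1) give
$$\lambda_n\epsilon^{2/3}\le4\{l(\tilde\beta)-l(\beta^\circ)\}.$$
It suffices to bound the right side by $\epsilon\,O_p(\nu_n)$. That would force $\lambda_n\le O_p(\nu_n)$ on the event, so its probability would tend to zero.

**Under (C3).** Let $c$ be the vector of centering constants in the $\Delta_j$. Let $g_k$ be the maximum of $|h^\top\{z_k(t)-c\}|$ over the failure times at which subject $k$ is at risk. Then
$$\sum_kg_k^2\le\kappa^2:=p\sum_j\Delta_j^2/a_j=O_p(1).$$
The range of $h^\top z_k$ over each such risk set is at most $2\kappa$. Moving $\tilde\beta$ by $sh$ with $|s|\le1$ therefore changes the weights by a factor of at most $e^{2\kappa}$, as in Huang et al. (2013).

Write $\operatorname{var}_\beta$ for variance under $\pi^\beta$. Using $\pi_k^\beta\le2\pi_k+2\{(\pi_k^\beta)^{1/2}-\pi_k^{1/2}\}^2$, we get
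$$\begin{aligned}2l(\tilde\beta)-l(\tilde\beta+h)-l(\tilde\beta-h)&\le e^{2\kappa}\langle\operatorname{var}_{\tilde\beta}(h^\top z)\rangle\\&\le e^{2\kappa}\big\{2\langle\operatorname{var}_{\beta_0}(h^\top z)\rangle+8\kappa^2H(\tilde\beta)\big\}.\end{aligned}$$

By (7) and (15), $H(\tilde\beta)=O_p(\nu_n)$. In case (b), the variance term is $O_p(1)$ by (10). In case (a), (6) and $s\le-\ln(1-s)$ give
$$\langle\pi_k\rangle\le1+l_{-\{k\}}(\beta_0)-l(\beta_0)\le1+3\ln n\quad\text{for all }k.$$
The variance term is then at most $\sum_kg_k^2\langle\pi_k\rangle=O_p(\ln n)$.

Also, $l(\tilde\beta+h)-l(\tilde\beta)\le G_n+o_p(1)$ by (15). Hence $l(\tilde\beta)-l(\tilde\beta-h)\le O_p(\nu_n)$. Concavity gives the required bound:
$$l(\tilde\beta)-l(\beta^\circ)\le\epsilon\{l(\tilde\beta)-l(\tilde\beta-h)\}\le\epsilon\,O_p(\nu_n).$$

**Under finite $\mathbf I$ and (L).** By part (i), $u^\circ=\sqrt n(\tilde\beta_{(1)}-\beta_{0(1)})=O_p(1)$. The Cauchy–Schwarz inequality, (10), and (13) give
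$$\|\nabla l(\beta^\circ)-\nabla l(\beta_0)\|\le\langle\chi(u^\circ)\rangle^{1/2}\langle\operatorname{tr}V_{\rm full}\rangle^{1/2}=O_p(\sqrt n).$$
Since $\|h\|=O_p(n^{-1/2})$, concavity gives $l(\tilde\beta)-l(\beta^\circ)\le\epsilon h^\top\nabla l(\beta^\circ)\le\epsilon\,O_p(1)$. ∎

### 6.6. Proof of Theorems 1(iii) and 3

Work on the event $\tilde\beta_{(2)}=0$, and put $\tilde u=\sqrt n(\tilde\beta_{(1)}-\beta_{0(1)})$. Minimality and (14) give $f_n(\tilde u)\ge\sup f_n-o_p(1)$. By Lemma 3 and the remark after it, $\tilde u$ and $R_n(\tilde u)$ are $O_p(1)$. By (11), so are $\hat u_n$ and $R_n(\hat u_n)$.

At both points, $f_n$ therefore differs by $o_p(1)$ from
$$F_n(u)=u^\top U_n-\tfrac12\|u\|_*^2-R_n(u).$$
This function is strongly concave with maximizer $\hat u_n$. Thus
$$\tfrac12\|\tilde u-\hat u_n\|_*^2\le F_n(\hat u_n)-F_n(\tilde u)=o_p(1).$$
Together with (11), this proves Theorem 3(i). It also gives $2\{l(\tilde\beta)-l(\beta_0)\}=2F_n(\hat u_n)+o_p(1)$, where
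$$0\le2F_n(\hat u_n)=\|\xi_n\|_*^2-\|\hat u_n-\xi_n\|_*^2-2R_n(\hat u_n).\tag{16}$$
The inequality in Theorem 3(ii) follows. Under (L), Lemma 4 gives both the normal and the chi-squared limit.

Conversely, suppose that one of these limits holds. Set $X_n=\|\hat u_n\|_*^2$ in the normal case and $X_n=2F_n(\hat u_n)$ in the chi-squared case. Then $0\le X_n\le\|\xi_n\|_*^2$, and both variables converge in distribution to $\chi_q^2$.

The nonnegative variable $e^{-X_n}-e^{-\|\xi_n\|_*^2}$ therefore has mean tending to zero. By tightness, $\|\xi_n\|_*^2-X_n\to_p0$. Now (11) or (16) gives statement (c) of Lemma 4, and hence (L).

For Theorem 3(iii), let $\|u\|\le M$. The normalized observed information is
$$n^{-1}\Big\langle\sum_k\pi_k^ux_k^{\otimes2}\Big\rangle-n^{-1}\Big\langle\Big(\sum_k\pi_k^ux_k\Big)^{\otimes2}\Big\rangle.$$
The second term has norm at most $2n^{-1}\langle\|\bar x\|^2+\chi(u)\operatorname{tr}V\rangle$, which is uniformly $o_p(1)$ by (8) and (13).

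In the first term, $\pi_k^u=\pi_ke^{y_k}\{1+o_p(1)\}$ uniformly, by (9) and Lemma 4. Splitting at $\|x_k\|=\sqrt n$ and using $s^2e^{Ms}\le e^{(M+1)s}$ gives
$$n^{-1}\sum_k\pi_k|e^{y_k}-1|\,\|x_k\|^2\le C_M\varepsilon+\sum_{\sigma\in\{-1,1\}^q}B\{(M+1)\sigma\}.$$
The right side sums to $o_p(1)$ over the failures, because $\langle B(u)\rangle\le e^{R_n(u)}-1$. The claim follows from (8) and $\tilde u=O_p(1)$. ∎

### 6.7. Proof of Theorem 2

We arrange for the active covariates to fit several rare failures almost individually, but only when the inactive coefficient is nonzero. The construction uses the neighborliness of the moment curve (Gale, 1963).

**The model.** Fix an integer $d>24+c$. Choose $n_m\in\mathcal N$ with $n_1\ge16$ and $n_{m+1}\ge n_m^4$, and put $s_m=e^{n_m}$. A subject has level $m\ge1$ with probability $n_m^{-1/2}$. Otherwise, with probability at least $1/2$, it has level zero.

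Define $(w,v)\in\mathbb R^{2d+1}\times\mathbb R$ as follows. At level zero, $w=0$, $v=0$, and $C'=1$. At level $m\ge1$, $C'=n_m^{-1/2}$ and the subject has one of two equally likely types:

- Type I has $w=s_m(1,X,\dots,X^{2d})^\top$ and $v=0$, with $X$ uniform on $(0,1)$.
- Type II has $w$ uniform on the vectors $\pm s_m^2\mathbf e_j$, and $v=s_m^3$.

Let $\eta$ be an independent Bernoulli$(1/2)$ variable. Set $z=(\eta-\sum_jw_j,\ w^\top,\ v)^\top$, $\beta_0=(1,\dots,1,0)^\top$, and $h_0=1$. Then $p=2d+3$ and
$$\beta^\top z=\beta_1\eta+\theta^\top w+\beta_pv,\qquad\theta_j=\beta_{j+1}-\beta_1.$$
The true hazard is $e^\eta$, and $C'$ is a function of $z$. Condition (C1) holds because the covariate values of level zero and of level one, type II, affinely span $\mathbb R^p$.

**An event of positive probability.** Take $n=n_m$ and $\tau=n^{-1/2}$, and let $m\to\infty$. From here on, the two types refer only to level $m$. The following hold with probability tending to one.

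1. No subject has a higher level, and the values of $X$ among type I subjects are at least $n^{-2}$ apart.
2. At most $3\sqrt n$ failures occur by time $\tau$, including one of level zero with $\eta=0$. At least $n/3$ level-zero subjects are still at risk at $\tau$.
3. There are at most $\sqrt n$ type II subjects. Every vector $\pm s_m^2\mathbf e_j$ occurs among those with $\eta=0$.

The first statement follows from union bounds, and the others from binomial concentration. The numbers of failures of the two types converge to independent Poisson variables with mean $(1+e)/4$.

Hence, with positive limiting probability, statements 1–3 hold, no type II subject fails, and exactly $d$ type I subjects fail. Work on this event, and let $X_1,\dots,X_d$ be the values of $X$ for those $d$ subjects.

**The full model.** Choose $\beta^*$ with $\beta_1=1$ and $\beta_p=-n^{4d+2}/s_m^2$, and with $\theta$ such that, on type I,
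$$\theta^\top w=\tfrac12\ln n-n^{4d+1}\prod_{i=1}^d(X-X_i)^2.$$
For large $n$, $\|\theta\|_1\le n^{4d+2}/s_m$. The risks of the $d$ failing type I subjects are multiplied by $\sqrt n$. No other risk at level $m$ increases, and the log risks at lower levels change by $o(1/n)$.

Apart from these negligible changes, at most $3\sqrt n$ denominators increase, each by a factor of at most $1+3ed/\sqrt n$. Thus
$$l(\beta^*)-l(\beta_0)\ge\tfrac d2\ln n-O(1).\tag{17}$$

**The true submodel.** Suppose that $\beta_p=0$ and $l(\beta)\ge l(\beta_0)$. Comparing the level-zero failure in statement 2 with the subjects in statement 3 gives
$$s_m^2\|\theta\|_\infty\le-l(\beta)\le-l(\beta_0)\le n\ln(en).$$
Hence $\theta^\top w=o(1/n)$ uniformly over subjects not of type II.

Let $l^*$ be the partial log-likelihood for the single covariate $\eta$, with type II subjects censored at time zero. Then $l(\beta)\le l^*(\beta_1)+o(1)$. Statements 2 and 3 give $l^*(1)-l(\beta_0)=O(1)$. By the uniformity in Lemma 1, outside an event of vanishing probability,
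$$\sup_{\beta_p=0}l(\beta)-l(\beta_0)\le12\ln n+O(1).\tag{18}$$

If $\tilde\beta_p=0$, then (14), (17), and (18) imply
$$Q_n(\tilde\beta)-Q_n(\beta^*)\ge(d-24)\ln n-\lambda_n-O_p(1).$$
The right side tends to infinity, which contradicts minimality. ∎

### 6.8. Proof of Proposition 1

(a) Finiteness of $\mathbf I_{11}$ is immediate. For $u\ne0$ and large $n$, (3) gives
$$EL_n(u)\le ne^{-c\sqrt n/(2\|u\|)}E\{\delta e^{c\|x(T)\|}\}\to0.$$

Under the Andersen–Gill conditions, $\int_0^1h_0<\infty$ and $\mu$ is bounded. Also $E\{Y(t)e^{\beta^\top z(t)}\}$ is bounded for $t\le1$ and $\beta$ near $\beta_0$. Summing over $\beta=\beta_0+c\sigma$, with $\sigma\in\{-1,1\}^p$ and $c$ small, bounds $E\{r(t)e^{c\|z(t)\|}\}$. By (3), the moment condition holds.

(b) By Jensen's inequality, $\delta\mu(T)$ and $\delta x(T)$ are square integrable. With probability tending to one, $Y_k\|z_{k(1)}\|\le\sqrt n$ for all $k$ and $t$. On this event,
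$$L_n(u)\le\int\Omega\,1(\|\mu\|>\sqrt n)h_0\,dt+e^{2\|u\|}\sum_k\int r_k1(u^\top x_k>\sqrt n)h_0\,dt.$$
Both terms have mean tending to zero, by (3).

(c) Let $\Lambda=\int rh_0\,dt$, so that $E\Lambda\le1$. Compensation gives $E(\delta\Lambda^{-1/2})=2E\Lambda^{1/2}\le2$. Thus $\zeta=\ln\Lambda$ satisfies $E(\delta e^{|\zeta|/2})\le3$.

On $\{\delta=1\}$, we have $\beta_{01}z_{(1)}=\zeta-\ln\int_0^Th_0$. Hence $\beta_{01}x(T)=\zeta-E(\zeta\mid T,\delta=1)$. The Cauchy–Schwarz and Jensen inequalities give $E(\delta e^{|\beta_{01}x(T)|/4})\le3$, and part (a) applies.

(d) The assumptions make $\mathbf I_{11}$ finite and $\mu$ bounded on $[0,1]$. Put $\eta_k=\beta_0^\top z_k$, $t_k=u^\top z_{k(1)}/\sqrt n$, and $X_k=e^{\eta_k+t_k}1(t_k>1)$. For nonnegative variables that are i.i.d. within each row, $\sum_kX_k\to_p0$ is equivalent to $nE\min(1,X_1)\to0$, which is (2).

The moment assumption gives $nE\{e^{\eta_1}1(t_1>1/2)\}\to0$. Subjects with $1/2<t_k\le2$ therefore contribute $o_p(1)$ to both $L_n(u)$ and $\sum_kX_k$. With $H_0=\int_0^1h_0>0$, it follows that
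$$H_0\min\Big\{\Omega(1),\tfrac12\sum_kY_k(1)X_k\Big\}-o_p(1)\le L_n(u)\le2H_0\sum_kX_k+o_p(1).$$
The upper bound shows that (2) implies (L).

Conversely, since $\Omega(1)\to_p\infty$, condition (L) implies $nE\{Y_1(1)\min(1,X_1)\}\to0$. When $\eta_1\le0$, we have $P\{Y_1(1)=1\mid z_1\}\ge ce^{-H_0}$. Also $nP(\eta_1>0,t_1>1)\to0$ by the moment assumption. Together these give (2). ∎
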